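# Tight Worst-Case Limits on the Closed-Form Certificates of Locally Biased Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locally biased randomized smoothing shifts a binary classifier by a multiple of its gradient norm, in a direction chosen by a nearest-neighbor oracle. It has closed-form certified radii in any norm. We determine the largest radius that these certificates can guarantee at all points of a worst-case finite dataset whose classes are at distance at least 2. The answer holds for every norm on $\mathbb R^d$, up to universal constants, with the base classifier, the bias, and any number of prototypes chosen freely. For linear base classifiers, it is the reciprocal of the Banach–Mazur distance to Euclidean space. For base classifiers with Lipschitz gradient, it is the square root of the least expected quadratic variation with which a martingale can leave the unit ball. This has order $d^{-1/2}$ for $\ell_1$ and $(\log d)^{-1/2}$ for $\ell_\infty$, and it is reached without any bias. On individual datasets, however, bias can help even when the oracle is constant. The largest such gain has order $\sqrt d$ in a suitable norm, order $\sqrt{\log d}$ for $\ell_1$, and constant order for $\ell_2$.

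**Keywords:** Adversarial robustness, randomized smoothing, lower bounds

## 1. Introduction

A classifier used in a safety-critical system should come with a proof that small input perturbations cannot change its decisions, since accurate models often lack this property (Szegedy et al., 2014). Randomized smoothing supplies such proofs by averaging the classifier over noise (Cohen et al., 2019). Its certificates must be estimated by sampling, and for $\ell_\infty$ attacks they deteriorate with the dimension (Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020).

Anderson and Sojoudi (2022) observed that unbiased noise leaves a linear classifier unchanged, and proposed *locally biased randomized smoothing* in response. A *direction oracle*, implemented by a Euclidean nearest-neighbor rule, decides which way to push the decision boundary. The resulting classifier has a closed-form certificate for an arbitrary norm. The certificate does not depend on the overlap of noise distributions, so the impossibility results above do not apply to it.

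This leaves open how much the method can certify once all of its parts are optimized. One can train the base classifier, tune the bias, and learn both the prototypes and their Euclidean metric. If the classes are at distance 2, some classifier is robust with radius 1 at every data point. We ask what fraction of this radius the method can always certify.

### 1.1. Contributions

We answer the question for every norm, up to universal constants. The worst-case radius is governed by the Banach–Mazur distance for linear base classifiers (Theorem 7), and by a martingale constant for base classifiers with Lipschitz gradient (Theorem 9). The second bound survives any sound improvement of the certificate's boundary term that uses the same local information. We also bound how much the bias can gain on a single dataset when the oracle is constant (Theorem 10). The table gives the resulting orders of magnitude.

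| Norm | Worst-case radius, linear base | Worst-case radius, Lipschitz gradient | Largest gain from bias, constant oracle |
|---|---|---|---|
| $\ell_1$ | $d^{-1/2}$ | $d^{-1/2}$ | $\sqrt{\log d}$ |
| $\ell_2$ | $1$ | $1$ | $1$ |
| $\ell_\infty$ | $d^{-1/2}$ | $(\log d)^{-1/2}$ | at most $\sqrt{\log d}$ |
| $\ell_1^{d/2}\oplus_2\ell_\infty^{d/2}$ | $d^{-1/2}$ | $d^{-1/2}$ | $\sqrt d$ |

Throughout, a radius must hold at every point of a finite binary dataset. We place no limit on the size of the dataset or the model, and we do not optimize constants.

## 2. Locally Biased Randomized Smoothing: Review, Geometry, and Related Works

### 2.1. Preliminaries

Let $d\ge2$, and let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. A differentiable function $g$ is *$L$-smooth* if $\|\nabla g(x)-\nabla g(x')\|_*\le L\|x-x'\|$ for all $x,x'$. The symbol $\asymp$ denotes equality up to universal constant factors.

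The *Banach–Mazur distance* $D$ is the least number for which some Euclidean norm $|v|=(v^\top Mv)^{1/2}$ satisfies
$$\|v\|\le|v|\le D\|v\|\quad\text{for all }v.\tag{1}$$
John's theorem gives $D\le\sqrt d$, and the $\ell_p$-norm has $D=d^{|1/2-1/p|}$, attained with $M$ a multiple of the identity (Tomczak-Jaegermann, 1989).

### 2.2. Review of Locally Biased Randomized Smoothing

An *oracle* consists of finitely many affine scores $s_j(x)=w_j^\top x+b_j$ with distinct slopes $w_j$ and labels $y_j\in\{-1,1\}$. It returns $\hat y(x)=y_i$, where $i$ maximizes $s_i(x)$ under any tie-breaking rule. Put
$$r_{\rm nghbr}(x)=\min_{j:\,y_j\ne y_i}\frac{s_i(x)-s_j(x)}{\|w_i-w_j\|_*},$$
with $\min\emptyset=\infty$. The oracle is constant on the open ball of this radius around $x$. The scores $s_j(x)=x_j^\top x-\|x_j\|_2^2/2$ give the nearest-neighbor oracle and the radius of Anderson and Sojoudi (2022). General scores also allow learned prototypes, additive weights, and a learned Euclidean metric.

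A *model* consists of an oracle, a bias $\alpha\ge0$, a constant $L>0$, and an $L$-smooth base classifier $g$. It predicts the sign of
$$g^\mu(x)=g(x)+\alpha\hat y(x)\|\nabla g(x)\|_*.$$
Let $r_{\rm bndry}(x)$ be the nonnegative root $r$ of
$$Lr^2+\big(\alpha L+\|\nabla g(x)\|_*\big)r=|g^\mu(x)|.\tag{2}$$
A *linear model* has $g(x)=a^\top x+b$ with $a\ne0$, and uses the limit $r_{\rm bndry}(x)=|g^\mu(x)|/\|a\|_*$ as $L\downarrow0$.

**Theorem 1 (Anderson and Sojoudi, 2022, Theorems 6 and 8)** *If $\|\delta\|<\min\{r_{\rm bndry}(x),r_{\rm nghbr}(x)\}$, then $g^\mu(x+\delta)$ and $g^\mu(x)$ have the same sign.*

Their proof needs only that the oracle is constant within distance $r_{\rm nghbr}(x)$ of $x$, so it covers general scores.

**Definition 2** *A* separated dataset *is a finite set $S\subseteq\mathbb R^d$ with labels $y(x)\in\{-1,1\}$, in which both labels occur and points with different labels are at distance at least 2. A model* certifies *$r>0$ on $S$ if $y(x)g^\mu(x)>0$ and $\min\{r_{\rm bndry}(x),r_{\rm nghbr}(x)\}\ge r$ for all $x\in S$.*

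### 2.3. The Cost of Unbiased Smoothing

Unbiased noise does not change an affine function. It changes a smooth function only in proportion to its mean square size, even when applied repeatedly and adaptively.

**Definition 3** *An* unbiased chain *from $x$ is a martingale $X_0=x,X_1,\dots,X_T$ on a finite probability space. Its* cost *is $\sum_tE\|X_t-X_{t-1}\|^2$, and its* endpoints *are the possible values of $X_T$. Define $\kappa\ge0$ by letting $\kappa^2$ be the infimal cost of a chain from $0$ whose endpoints all have norm at least 1. The same constant for the dual norm is $\kappa_*$.*

**Proposition 4** *If $\varphi$ is $L$-smooth and a chain has cost $C$, then $|E\varphi(X_T)-\varphi(X_0)|\le LC/2$.*

**Proof** Expand $\varphi(X_t)$ around $X_{t-1}$. The linear term has mean zero, and the remainder is at most $L\|X_t-X_{t-1}\|^2/2$ in absolute value. Sum over $t$. ■

**Proposition 5** *Every norm has $1/D\le\kappa\le1$. The $\ell_p$-norm has $\kappa=d^{1/2-1/p}$ for $1\le p\le2$, and $\kappa\asymp\min\{p,\log d\}^{-1/2}$ for $2\le p\le\infty$.*

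**Proof** One symmetric unit step gives $\kappa\le1$. For a chain as in Definition 3 with cost $C$, (1) gives
$$1\le E|X_T|^2=\sum_tE|X_t-X_{t-1}|^2\le D^2C.$$
For $p\le2$, independent steps $\pm d^{-1/p}e_i$, $i=1,\dots,d$, attain this bound.

For $2\le p<\infty$, the function $\|x+h\|_p^2$ exceeds its linearization at $h=0$ by at most $(p-1)\|h\|_p^2$ (Dümbgen et al., 2010). Arguing as in Proposition 4 gives $\kappa^2\ge1/(p-1)$. For $p\ge p_0=2+\log d$, the comparison $\|\cdot\|_p\le\|\cdot\|_{p_0}\le e\|\cdot\|_p$ then gives $\kappa^2\ge e^{-2}/(1+\log d)$.

Conversely, let $m=\lfloor\min\{p,\log_2d\}\rfloor$, and index $2^m$ coordinates by $\sigma\in\{-1,1\}^m$. The vectors $v_i=(2^{-m/p}\sigma_i)_\sigma$ have norm 1. Every signed sum of all of them has a coordinate equal to $2^{-m/p}m\ge m/2$. Independent steps $\pm2v_i/m$ therefore give $\kappa^2\le4/m$. ■

### 2.4. Related Works

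The two terms of the certificate have been studied separately. Singla and Feizi (2020) derive $\ell_2$ certificates from curvature bounds. Wang et al. (2019) and Voráček and Hein (2022) certify Euclidean nearest-neighbor and nearest-prototype rules against other norms, and the latter train the prototypes for this purpose. Khoury and Hadfield-Menell (2018) show that the best decision boundaries for $\ell_2$ and $\ell_\infty$ can differ. Bai et al. (2024) develop locally biased smoothing further by replacing the nearest-neighbor rule with a robust network. We know of no earlier limit on the combined certificate that holds over all base classifiers, biases, and prototypes.

Several of our tools are classical. The link between martingales, smooth norms, and smooth bump functions is developed in Pisier (1975) and Deville et al. (1993). Lemma 16 combines an extremal function in the style of Burkholder (1981) with the insertion lemma of Ilmanen (1993). For the latter, see also Bernard (2010), and see Kryštof (2018) and Azagra and Mudarra (2021) for envelope constructions in normed spaces. We regard that lemma as a quantitative form of known facts. Lemma 14 concerns a normed-space version of the $\delta$-monotone maps studied by Kovalev (2007). The regularization in Theorem 10 is of the kind used by Lasry and Lions (1986) and Guzmán and Nemirovski (2015).

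The new steps are to build datasets that force the oracle to be constant, and to control the nonsmooth term $\alpha\|\nabla g\|_*$.

## 3. Limits for Binary Linear Classifiers

### 3.1. Forcing the Direction Oracle to Be Constant

Fix vectors $v_0,\nu$ with $\|v_0\|=\|\nu\|_*=\nu^\top v_0=1$. Let $H=\{x:\nu^\top x=0\}$. The projection $Px=x-(\nu^\top x)v_0$ onto $H$ has norm at most 2.

**Proposition 6** *Suppose that $D>80$, and let $S_0\subseteq H$ be a separated dataset. There is a separated dataset $S$ containing $2S_0$, with the same labels, such that every oracle with $r_{\rm nghbr}\ge80/D$ throughout $S$ is constant on $S$.*

**Proof** See Appendix A. ■

The idea is that whenever the oracle changes label with a large margin, the slope of its winning score must move in the direction of travel. We force such changes along many long segments. In the limit, the slopes yield an inner product that approximates the norm better than $D$ allows.

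### 3.2. The Optimal Certified Radius

**Theorem 7** *On every separated dataset, some linear model certifies $1/D$. There is a separated dataset on which no linear model certifies more than $80/D$.*

**Proof** Take $M$ from (1). Give each data point $x_j$ the score $x_j^\top Mx-|x_j|^2/2$ and its true label. For $v=x_i-x_j$ with $y_i\ne y_j$, we have $\|Mv\|_*\le D|v|$, and hence
$$\frac{s_i(x_i)-s_j(x_i)}{\|w_i-w_j\|_*}=\frac{|v|^2}{2\|Mv\|_*}\ge\frac{|v|}{2D}\ge\frac1D.$$
Any nonconstant affine $g$ now works once $\alpha$ is large.

For the second claim, two points at distance 2 suffice if $D\le80$. Otherwise, apply Proposition 6 to three collinear points of $H$ with alternating labels. A linear model certifying more than $80/D$ has a constant oracle on $S$. Then $g^\mu$ agrees with an affine function on $S$, and so it misclassifies one of the three points. ■

For $\ell_p$-norms, the oracle in the first half of the proof is the ordinary nearest-neighbor rule. In the worst case, learning the prototypes and the metric therefore improves on it by at most a constant factor.

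## 4. Extension to Nonlinear Classifiers

### 4.1. The Optimal Certified Radius

We want a limit that does not depend on the particular formula (2). The next definition allows every sound deduction from $g(x)$, $\nabla g(x)$, and $L$.

**Definition 8** *A radius $r>0$ is* provable *for a model on $S$ if the following holds at every $x\in S$. First, $r_{\rm nghbr}(x)\ge r$. Second, every $L$-smooth $\tilde g$ with $\tilde g(x)=g(x)$ and $\nabla\tilde g(x)=\nabla g(x)$ satisfies*
$$y(x)\big(\tilde g(x')+\alpha\hat y(x)\|\nabla\tilde g(x')\|_*\big)>0\quad\text{whenever }\|x'-x\|<r.$$

Every certified radius is provable, by Theorem 1 applied to $\tilde g$.

**Theorem 9** *On every separated dataset, some model with $\alpha=0$ and a constant oracle certifies $\kappa/3$. There is a separated dataset $S$ on which no model has a provable radius above $80\kappa$. Moreover, every model with a provable radius above $80/D$ on this $S$ has an oracle that is constant on $S$.*

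**Proof** See Appendix A. ■

For $\ell_\infty$, nonlinear base classifiers thus raise the worst-case radius from order $d^{-1/2}$ to order $(\log d)^{-1/2}$. On the hard dataset, that improvement requires an oracle that makes no distinction between the classes.

The closed form of $r_{\rm nghbr}$ matters here. Prototypes on a fine grid, each labeled by the nearer class, have true robust radius close to 1 or larger. The theorem therefore does not limit exact verification of the oracle.

### 4.2. The Gain from Bias on a Single Dataset

Theorem 9 does not make the bias useless. Even with a constant oracle, $\|\nabla g\|_*$ can itself serve as a classifier.

Let $R_{\rm const}(S)$ be the supremum of the radii certified on $S$ by models with a constant oracle. Let $R_0(S)$ be the supremum over models with $\alpha=0$. In either case we may assume that the oracle has a single score, so that $r_{\rm nghbr}=\infty$.

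**Theorem 10** *Every separated dataset $S$ satisfies*
$$R_{\rm const}(S)\le\frac{57}{\max\{\kappa,\kappa_*\}}\,R_0(S).$$

**Proof** See Appendix A. ■

A large gain thus requires both the norm and its dual to be far from smooth. The gain is bounded for $\ell_2$, and it is $O(\sqrt d)$ for every norm.

## 5. Illustrative Examples

Suppose that a chain of cost $C$ starts at a positive data point and has only negative data points as endpoints. A model with $\alpha=0$ that certifies $r$ has $y(x)g(x)\ge Lr^2$ on $S$. Proposition 4 gives $2Lr^2\le LC/2$, and so
$$R_0(S)\le\sqrt C/2.\tag{3}$$
In all three examples below, the biased model uses the constant oracle $\hat y=-1$.

### 5.1. Sharpness of Theorem 10

**Proposition 11** *Let $d=2m$ and $\|(u,w)\|^2=\|u\|_1^2+\|w\|_\infty^2$ for $u,w\in\mathbb R^m$. Some separated dataset has $R_{\rm const}(S)=1$ and $R_0(S)\le m^{-1/2}$.*

**Proof** Label $0$ positive, and label the points $(2\sigma/m,0)$, $\sigma\in\{-1,1\}^m$, negative. Revealing one sign at a time gives a chain of cost $4/m$, so (3) bounds $R_0(S)$.

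Take $g(u,w)=\alpha+u^\top w$. Its gradient is $(w,u)$, so $g$ is 1-smooth and $\|\nabla g(x)\|_*=\|x\|$. Thus $y(x)g^\mu(x)=\alpha$ on $S$. By (2), every $r<1$ is certified when $\alpha$ is large. Theorem 1 rules out radii above 1. ■

**Proposition 12** *For the $\ell_p$-norm with $1\le p\le2$, conjugate exponent $p'$, and $d\ge3$,*
$$\sup_S\frac{R_{\rm const}(S)}{R_0(S)}\asymp\sqrt{\min\{p',\log d\}}.$$

**Proof** The upper bound follows from Theorem 10 and Proposition 5.

For the lower bound, let $m$ be the largest integer with $m\le p'$ and $m+2^m\le d$. Use coordinates $(u,w)\in\mathbb R^m\times\mathbb R^{2^m}$ and ignore the rest. Label $0$ positive and the points $(2m^{-1/p}\sigma,0)$ negative. By (3),
$$R_0(S)\le m^{1/p'-1/2}\le\tfrac32m^{-1/2}.$$

Let $W$ have rows $(m2^m)^{-1/p'}\sigma^\top$, $\sigma\in\{-1,1\}^m$. Then $\|Wu\|_{p'}\le m^{-1/p'}\|u\|_1\le\|u\|_p$, and $W^\top$ has the same operator norm from $\ell_p$ to $\ell_{p'}$. Since $p'\ge p$, the function $g=\alpha/2+w^\top Wu$ is 1-smooth. At a negative point, one coordinate of $Wu$ equals $2^{1-m/p'}\ge1$. Hence $y(x)g^\mu(x)\ge\alpha/2$ on $S$, and letting $\alpha\to\infty$ gives $R_{\rm const}(S)\ge1/2$. ■

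### 5.2. Beating Both the Base Classifier and the Oracle

The biased model can also be polynomially better than either of its ingredients used alone.

**Proposition 13** *Let $d=3m$ with $m>6400$, and let $\|(u,w,z)\|^2=\|u\|_1^2+\|w\|_\infty^2+\|z\|_\infty^2$. There is a separated dataset $S$ with $R_{\rm const}(S)\ge c/\sqrt{\log m}$ for a universal $c>0$, although $R_0(S)\le m^{-1/2}$ and every oracle that classifies $S$ correctly has $r_{\rm nghbr}<80m^{-1/2}$ at some point of $S$.*

**Proof** Place a dataset $S'$ given by Proposition 6 for $\ell_\infty^m$ in the $z$-coordinates. Choose a positive point $z_0\in S'$, and add the negative points $(2\sigma/m,0,z_0)$. The bound on $R_0(S)$ follows from (3). Restricting an oracle to a subspace and discarding redundant scores cannot decrease a positive value of $r_{\rm nghbr}$. This gives the claim about oracles.

Let $k\asymp(\log m)^{-1/2}$ be the constant $\kappa$ of $\ell_\infty^m$. Lemma 16 below gives an $8/k^2$-smooth function $b$ that equals the label on $S'$ and has zero gradient there. Then $g=u^\top w+k^2b(z)/8$ is 1-smooth. Take $\alpha=k$.

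On $S'$, we have $yg^\mu=k^2/8$ and $\nabla g=0$. At the added points, $yg^\mu=2k-k^2/8$ and $\|\nabla g\|_*=2$. In both cases (2) certifies $k/10$. ■

## 6. Conclusions

Up to universal constants, the worst-case radius of the closed-form certificates is $1/D$ for linear base classifiers and $\kappa$ for base classifiers with Lipschitz gradient. Bias and learned prototypes do not improve the second order of magnitude, although bias can help greatly on particular datasets.

Our hard datasets come from a compactness argument, and the bounds guarantee only that some point fails to be certified. Explicit dataset sizes and bounds on certified accuracy remain open. So does the question of whether the gain in Theorem 10 is bounded for $\ell_\infty$.

## Appendix A. Proofs

### A.1. Direction Oracles

**Lemma 14** *Let $V$ be a normed space of finite dimension at least 2, with Banach–Mazur distance $D_V$ to Euclidean space. Let $z_1,z_2,\dots$ be distinct points that are dense in an open Euclidean unit ball $U$ centered at $0\in V$, and let $0<\gamma\le1$. Suppose that for every $n\ge2$ there is a nonconstant map $W_n:\{z_1,\dots,z_n\}\to V^*$ with*
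$$\langle W_n(z)-W_n(z'),z-z'\rangle\ge\gamma\|z-z'\|\,\|W_n(z)-W_n(z')\|_*\tag{4}$$
*for all $z,z'$ in its domain. Then $D_V\le5/\gamma$.*

**Proof** Write $\Lambda(\xi,h)=\langle\xi,h\rangle-\gamma\|h\|\|\xi\|_*$. This function is concave in $\xi$ and positively homogeneous in each argument.

*Passing to a limit.* Translate and scale $W_n$ so that its image contains $0$ and has diameter 1. For $x\in U$, let $F_n(x)$ be its value at the first nearest point among $z_1,\dots,z_n$. The distance to that point is at most some $\eta_n\to0$, uniformly in $x$. Hence
$$\Lambda\big(F_n(x)-F_n(x'),x-x'\big)\ge-4\eta_n\quad\text{for all }x,x'\in U.\tag{5}$$
Pass to a subsequence converging weakly in $L^2(U;V^*)$ to $F$. For fixed $h$ and $\varepsilon>0$, consider the maps $G$ satisfying $\Lambda(G(x+h)-G(x),h)\ge-\varepsilon$ almost everywhere on $U\cap(U-h)$. They form a closed convex set, which is therefore weakly closed. So for each $h$,
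$$\Lambda\big(F(x+h)-F(x),h\big)\ge0\quad\text{for almost every }x\in U\cap(U-h).\tag{6}$$

*The limit is not constant.* Suppose that $F=c$ almost everywhere. The image of $F_n$ has diameter 1, so some $x_n\in U$ has $\|F_n(x_n)-c\|_*\ge1/2$. Along a subsequence, $x_n\to\bar x\in\overline U$ and $F_n(x_n)\to c+\xi$ with $\xi\ne0$. By (5),
$$\Lambda(c+\xi-F_n(x),\bar x-x)\ge-o(1)$$
uniformly in $x\in U$. The same weak closure argument, followed by continuity, gives $\Lambda(\xi,\bar x-x)\ge0$ for every $x\in U$.

Choose a Euclidean unit vector $h$ orthogonal to $\bar x$. The points $x=(1-t^2)\bar x\mp th$ lie in $U$ for $0<t<1$. Dividing by $t$ and letting $t\downarrow0$ gives $\Lambda(\xi,\pm h)\ge0$. But these two values sum to $-2\gamma\|h\|\|\xi\|_*<0$, a contradiction.

*Extracting an inner product.* Since $F$ is not almost everywhere constant, some mollification of $F$ has a nonzero derivative $A:V\to V^*$ at some point. By concavity, (6) passes to mollifications. Differentiating gives
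$$\langle Av,v\rangle\ge\gamma\|v\|\|Av\|_*\quad\text{for all }v\in V.\tag{7}$$
The map $A$ is injective. Indeed, if $Ah=0$ and $Av\ne0$, adding (7) for $v\pm th$ gives $\langle Av,v\rangle\ge\gamma t\|h\|\|Av\|_*$ for all $t>0$, so $h=0$. Thus $|v|_A=\langle Av,v\rangle^{1/2}$ is a Euclidean norm.

Let $m_0$ and $m_1$ be its minimum and maximum on the unit sphere of $V$, attained at $a$ and $b$. For one choice of sign, $v=a\pm(m_0/m_1)b$ satisfies
$$\|Av\|_*\ge(m_0/m_1)\|Ab\|_*\ge m_0m_1.$$
Also $|v|_A\le2m_0$ and $\|v\|\ge1-m_0/m_1$. By (7), $4m_0^2\ge\gamma m_0(m_1-m_0)$. Therefore $D_V\le m_1/m_0\le1+4/\gamma\le5/\gamma$. ■

**Proof of Proposition 6** Since $d\ge D^2$, the hyperplane $H$ has dimension at least 3. Let $|\cdot|_H$ attain (1) for $H$, with constant $D_H$. The Euclidean norm $(|Px|_H^2+(\nu^\top x)^2)^{1/2}$ lies between $\|x\|/\sqrt2$ and $\sqrt5D_H\|x\|$. Hence $D<4D_H$.

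Set $\gamma=20/D$ and $r_0=2\gamma$. Choose a dense sequence $z_1,z_2,\dots$ in the open Euclidean unit ball of $H$, any four terms of which are affinely independent. Since $D_H>5/\gamma$, Lemma 14 gives an $n\ge2$ for which no nonconstant map satisfies (4).

*Step 1: alternating segments.* Take a large $\tau$, and consider each segment $[\tau z_i,\tau z_j]$ with $i<j\le n$. If its length is $\ell$, let $J$ be the largest integer with $4J+4\le\ell$. For $0\le k\le J$, give the label $(-1)^k$ to the points of the segment at distance $2k$ from either end. Give the midpoint the label $(-1)^{J+1}$. Labels then alternate along each segment, with gaps in $[2,4]$. Call the resulting set $S_1$.

For large $\tau$, this set is separated. This is clear within one segment. Segments without a common end are disjoint, so their distance grows linearly in $\tau$. Finally, consider points at distance less than 2 on two segments with a common end. The two directions are linearly independent, so both points are within a distance of that end that is bounded independently of $\tau$. For large $\tau$, their distances from it are therefore $2k$ and $2k'$, and their labels are $(-1)^k$ and $(-1)^{k'}$. The triangle inequality forces $k=k'$.

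*Step 2: no oracle alternates with margin $r_0$.* Suppose that an oracle takes one value on the positive points of $S_1$ and the other value on the negative points, with $r_{\rm nghbr}\ge r_0$ throughout. Let $x$ and $x'=x+tu$ be consecutive points of a segment, where $\|u\|=1$ and $0<t\le4$. Let $w,w'$ be their winning slopes. Adding the inequalities for these two scores in $r_{\rm nghbr}(x)$ and $r_{\rm nghbr}(x')$ gives $t(w'-w)^\top u\ge2r_0\|w'-w\|_*$. Hence
$$(w'-w)^\top u\ge\gamma\|w'-w\|_*>0.$$
Sum along the segment and apply the triangle inequality. Restriction to $H$ does not increase dual norms. So the winning slopes at the points $\tau z_i$, restricted to $H$, define a nonconstant map satisfying (4). This contradicts the choice of $n$. The same conclusion holds for any translate of $S_1$.

*Step 3: connecting each class.* Translate $S_1$ within $H$ so that $S_0\cup S_1$ is separated, and let $S^+$ and $S^-$ be the two classes of this union. Define the compact connected sets
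$$K^\pm=\big(S^\pm\pm[0,1]v_0\big)\cup\big(\operatorname{conv}S^\pm\pm v_0\big).$$
They are at distance at least 1. To see this, take $a+tv_0\in K^+$ and $b-t'v_0\in K^-$ with $a,b\in H$. If $t+t'\ge1$, apply $\nu$ to their difference. Otherwise $a\in S^+$ and $b\in S^-$, and the distance is at least $2-t-t'>1$.

Choose a finite $r_0/3$-net of each $K^\pm$ containing $S^\pm$, and label it $\pm1$. By connectedness, any two points of one net are joined by steps of length less than $r_0$ within that net. An oracle with $r_{\rm nghbr}\ge r_0$ on both nets is therefore constant on each. By Step 2, the two values agree.

Dilating the nets by 2 produces a separated dataset $S\supseteq2S_0$ and changes the threshold to $2r_0=80/D$. ■

### A.2. Nonlinear Base Classifiers

Write $\Delta_hf(x)=f(x+h)+f(x-h)-2f(x)$. An $L$-smooth function satisfies $|\Delta_hf|\le L\|h\|^2$. We need a standard converse.

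**Lemma 15** *Let $f:\mathbb R^d\to\mathbb R$ be locally bounded. If $\Delta_hf\ge-B\|h\|^2$ for all $h$, then $f$ is continuous. If $|\Delta_hf|\le B\|h\|^2$ for all $h$, then $f$ is $2B$-smooth.*

**Proof** Adding a large multiple of $\|x\|_2^2$ makes $f$ midpoint convex, and a locally bounded midpoint convex function is continuous.

Under the second hypothesis, every mollification $f_\varepsilon$ satisfies $|h^\top\nabla^2f_\varepsilon h|\le B\|h\|^2$. Polarization gives $|v^\top\nabla^2f_\varepsilon h|\le2B$ for unit vectors $v,h$, so $f_\varepsilon$ is $2B$-smooth. The mollifications converge locally uniformly to $f$, and so their gradients are locally uniformly bounded. The Arzelà–Ascoli theorem finishes the proof. ■

**Lemma 16** *Let $S^+,S^-\subseteq\mathbb R^d$ be nonempty, possibly infinite, sets at distance at least 2. There is an $8/\kappa^2$-smooth function $b:\mathbb R^d\to[-1,1]$ with $b=\pm1$ on $S^\pm$. In particular, $\nabla b=0$ on both sets.*

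**Proof** Let $q(x)$ be the infimal cost of a chain from $x$ whose endpoints have norm at least 1. Then $q(0)=\kappa^2$, and $q(x)=0$ for $\|x\|\ge1$. For $\|x\|<1$, take a line through $0$ and $x$. One unbiased step to its two unit vectors costs $1-\|x\|^2$, so $0\le q\le1$.

Starting a chain with the step $\pm h$ shows that $\Delta_hq\ge-2\|h\|^2$ for all $h$. Call any function with this property *semiconvex*. The property is preserved by translations, averages, and finite-valued pointwise suprema.

By Lemma 15, $q$ attains its maximum $Q\ge\kappa^2$ at some $x_0$. Define
$$f_-(x)=\sup_{a\in S^+}q(x-a+x_0)-\frac Q2,\qquad f_+(x)=\frac Q2-\sup_{a\in S^-}q(x-a+x_0).$$
By separation, at most one of the two suprema is positive at any $x$. Thus $-Q/2\le f_-\le f_+\le Q/2$. Also $f_-=Q/2$ on $S^+$ and $f_+=-Q/2$ on $S^-$. Both $f_-$ and $-f_+$ are semiconvex.

Let $f$ be the supremum of all semiconvex functions below $f_+$. Then $f$ is semiconvex and $f_-\le f\le f_+$. For fixed $h$, the function
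$$x\mapsto\tfrac12\big(f(x+h)+f(x-h)\big)-\|h\|^2$$
is semiconvex. It lies below $f_+$ because $\Delta_hf_+\le2\|h\|^2$. It therefore lies below $f$, which says that $\Delta_hf\le2\|h\|^2$. By Lemma 15, $f$ is 4-smooth. Take $b=2f/Q$. ■

**Lemma 17** *Suppose that a chain of cost $C$ starts at a data point $x_0$, and that all its endpoints are data points of the other label. Suppose that a model's oracle equals $y(x_0)$ at $x_0$ and at all endpoints. Then every provable radius satisfies $r^2\le2C$.*

**Proof** Changing the signs of $g$ and of all labels if necessary, assume that $y(x_0)=1$.

At an endpoint $x$, write $\nabla g(x)=Gw$ with $G\ge0$ and $\|w\|_*=1$, and choose a unit vector $u$ with $w^\top u=1$. Apply Definition 8 to the $L$-smooth function
$$\tilde g(x+\delta)=g(x)+Gw^\top\delta+\tfrac L2(w^\top\delta)^2$$
at $\delta=tu$, and let $t\uparrow r$. This gives $g(x)+Gr+Lr^2/2+\alpha(G+Lr)\le0$, and hence
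$$g^\mu(x)\le-Lr^2/2-\alpha Lr.\tag{8}$$

Next, choose a unit vector $v$ with $\nabla g(x_0)^\top v=\|\nabla g(x_0)\|_*$. Replace the gradient norm by a finite difference in this one direction:
$$\varphi(x)=g(x)+\frac\alpha r\Big(g\big(x+\tfrac r2v\big)-g\big(x-\tfrac r2v\big)\Big).$$
This function is $2L(r+\alpha)/r$-smooth. Integrating $\nabla g$ along the segment gives
$$|\varphi(x)-g(x)-\alpha\nabla g(x)^\top v|\le\alpha Lr/4.$$
Since $g^\mu(x_0)>0$, we have $\varphi(x_0)\ge-\alpha Lr/4$. At an endpoint, $\nabla g(x)^\top v\le\|\nabla g(x)\|_*$, so (8) gives $\varphi(x)\le-Lr^2/2-3\alpha Lr/4$. Proposition 4 now yields
$$\frac{Lr(r+\alpha)}2\le\varphi(x_0)-E\varphi(X_T)\le\frac{L(r+\alpha)}r\,C.$$
Canceling $L(r+\alpha)$ proves the claim. ■

**Proof of Theorem 9** For the first claim, take $g=b$ from Lemma 16, $L=8/\kappa^2$, $\alpha=0$, and a single score. Equation (2) gives the radius $\kappa/\sqrt8\ge\kappa/3$ at every data point.

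If $D\le80$, two points at distance 2 prove the remaining claims, since every provable radius is then at most $1\le80/D\le80\kappa$. Assume that $D>80$.

We first move a cheap chain into $H$. Take a chain from $0$ with endpoints of norm at least 1 and cost $C\le5\kappa^2/4$. Its image under $P$ has cost at most $4C$. If $\|PX_T\|<1/2$, then $|\nu^\top X_T|>1/2$. Since $E(\nu^\top X_T)^2\le C$, this event has probability at most $4C$. On it, add one unbiased step within $H$ to points of norm $1/2$. As in Lemma 16, this step has conditional cost at most $1/4$. The total cost is at most $5C$.

Dilating by 4 gives a chain in $H$ with cost at most $100\kappa^2$ and endpoints of norm at least 2. Let $S_0$ consist of the starting points and endpoints of two distant translates of this chain in $H$. In the first translate, label the start positive and the endpoints negative. In the second, reverse the labels. Let $S$ be given by Proposition 6.

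Suppose that $r>80/D$ is provable on $S$. Then the oracle is constant on $S$, which is the last claim of the theorem. Its value matches the label of the start of one of the two chains in $2S_0$, each of which has cost at most $400\kappa^2$. Lemma 17 gives $r\le29\kappa$. Every provable radius is therefore at most $\max\{80/D,29\kappa\}\le80\kappa$. ■

**Proof of Theorem 10** Let $2\rho$ be the distance between the classes. Theorem 1 gives $R_{\rm const}(S)\le\rho$, while Lemma 16, rescaled by $\rho$, gives $R_0(S)\ge\rho\kappa/3$. This proves the bound with $\kappa$.

For the bound with $\kappa_*$, suppose that a model with a constant oracle certifies $r$. By symmetry, assume that $\hat y=1$. We approximate $g^\mu$ by a smooth function and use that function as a new base classifier.

*Step 1: a strongly convex penalty.* Apply Lemma 16 in the dual norm. For each integer $j\ge0$, it gives an $8/\kappa_*^2$-smooth function with values in $[0,2]$ that equals $0$ for $\|z\|_*\le2j$ and equals $2$ for $\|z\|_*\ge2j+2$. Let $N$ be the sum of these functions. Near any point, at most two terms are nonconstant. Hence $N$ is $K$-smooth in the dual norm, with $K=16/\kappa_*^2$. Also $N(0)=0$ and $N(z)\ge\|z\|_*-2$.

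For $\|v\|\le1$, define $\omega(v)=\sup_z(v^\top z-N(z))$, so that $0\le\omega(v)\le2$. If $\|v\pm w\|\le1$, then testing at $z\pm z'$ gives
$$\omega(v+w)+\omega(v-w)\ge2\big(v^\top z-N(z)\big)+2w^\top z'-K\|z'\|_*^2.$$
Optimizing over $z$ and $z'$ yields
$$\omega(v+w)+\omega(v-w)\ge2\omega(v)+\|w\|^2/K.\tag{9}$$

*Step 2: smoothing the gradient norm.* Set $t=r/(10K)$ and
$$\psi(x)=\sup_{\|v\|\le1}\big(g(x+tv)-2KLt^2\omega(v)\big).$$
As a supremum of $L$-smooth functions, $\psi$ satisfies $\Delta_h\psi\ge-L\|h\|^2$. For the other direction, write any two competitors at $x+h$ and $x-h$ as $v+w$ and $v-w$. Then
$$g(x+h+tv+tw)+g(x-h+tv-tw)\le2g(x+tv)+2L\|h\|^2+2Lt^2\|w\|^2.$$
By (9), the penalty absorbs the last term. Thus $\Delta_h\psi\le2L\|h\|^2$, and $\psi$ is $4L$-smooth by Lemma 15.

Taylor's theorem and $0\le\omega\le2$ give
$$\big|\psi-g-t\|\nabla g\|_*\big|\le Lt^2/2+4KLt^2\le5KLt^2.$$
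Moreover, $\psi-g$ is a supremum of $Lt$-Lipschitz functions, so it is $Lt$-Lipschitz.

*Step 3: the new certificate.* Let $\varphi=g+\alpha(\psi-g)/t$. By Step 2,
$$|\varphi-g^\mu|\le\alpha Lr/2,\qquad\|\nabla\varphi\|_*\le\|\nabla g\|_*+\alpha L,$$
and $\varphi$ is $L'$-smooth with $L'=50KL(r+\alpha)/r$. Put $r'=r/\sqrt{200K}$, so that $\kappa_*r/57\le r'\le r/4$. At every data point,
$$L'r'^2+r'\|\nabla\varphi\|_*\le\frac{Lr^2}4+\frac{\alpha Lr}2+\frac r4\|\nabla g\|_*\le yg^\mu-\frac{\alpha Lr}2\le y\varphi,$$
where the middle inequality uses (2). Hence $\varphi$ certifies $r'$ with $\alpha=0$. ■
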